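# The approximation threshold of the p-center problem with mutual communication on a fixed network

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study the p-center problem with mutual communication, in which objects may be placed anywhere along the edges of a network. For every fixed network and set of clients, with the number of objects and the weights as input, we determine the best approximation ratio attainable in polynomial time, assuming P ≠ NP. It is the least stretch τ of a tree that connects the clients through the network. Every smaller ratio is NP-hard to attain, even if all weights are 0 or 1. On a cycle of n equally spaced clients τ = n−1, and no network with n clients is worse. We also give an O(√p)-approximation algorithm for arbitrary networks and weights.

KEY WORDS & PHRASES: *location problems, mutual communication, approximation algorithms, NP-hardness, Lipschitz extension.*

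## 1. INTRODUCTION

Many location problems are easy on trees and NP-hard on general networks. Such a result leaves two questions unanswered:

- (a) on which networks is the problem hard?
- (b) how close to the optimum can a polynomial-time algorithm come on a given network?

KOLEN [13, Theorem 5] proved that the p-center problem with mutual communication is NP-hard. His reduction concerns exact solution, and it encodes a clique problem in a network of growing size. We answer (a) and (b) for this problem on every network, assuming P ≠ NP. As in [13], objects may be located at interior points of edges.

Section 2 collects the notions from complexity theory and topology that we need.

Section 3 formulates the problem, defines the *tree stretch* τ of a network with a set of clients, and discusses earlier work.

Section 4 contains the results. A shortest-path computation gives a lower bound $z_0$ on the optimal value $z^*$, and we show that $z_0\le z^*\le\tau z_0$ (Theorem 1). Our main result is that, on every fixed network with $\tau>1$, it is NP-hard to distinguish the two extreme cases $z^*=z_0$ and $z^*=\tau z_0$ (Theorem 2). Thus τ is the exact approximation threshold, and the threshold is attained. We then characterize the networks with $\tau=1$ and evaluate τ in several cases (Theorem 3). Finally, for $p$ objects and a network that is part of the input, we obtain the ratio $200\lceil\sqrt p\,\rceil$ (Theorem 4).

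## 2. CONCEPTS OF APPROXIMATION AND HOMOTOPY

An algorithm for a minimization problem has *ratio* λ if it always returns a solution of value at most λ times the optimum. It is *NP-hard to distinguish* two disjoint classes of instances if a polynomial-time reduction sends the yes-instances of an NP-complete problem into the first class and its no-instances into the second.

A *route* in a network is a curve consisting of finitely many segments of edges. We write $WW'$ for concatenation and $W^{-1}$ for reversal. Two routes are *homotopic* if one can be deformed into the other within the network while its ends stay fixed. A closed route is *contractible* if it is homotopic to a constant route. A walk along whole edges is *reduced* if it never follows an edge immediately by its reverse.

Let $g$ be the length of a shortest cycle of the network. We use three standard facts; see HATCHER [10, Chapter 1].

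- **(H1)** A route $W$ between two vertices is homotopic to a unique reduced walk. The length $\|W\|$ of that walk is at most the length of $W$.
- **(H2)** The homotopy classes of closed routes at a given point form a free group. Every abelian subgroup of a free group is cyclic.
- **(H3)** If $c\ne1$ is such a class and $m$ is a nonzero integer, then every route in the class $c^m$ has length at least $|m|g$. In particular, a closed route shorter than $g$ is contractible.

To deduce (H3) from (H1), make the base point a vertex and write the reduced walk of $c$ as $UZU^{-1}$, where $Z$ is a nonconstant closed walk and $ZZ$ is reduced. Then $Z$ contains a cycle, and $UZ^mU^{-1}$ is reduced.

## 3. FORMULATION OF THE LOCATION PROBLEM

We first describe the model and two quantities associated with it. We then review the literature and state the recognition problem.

Let $G=(V,E)$ be a connected simple graph with positive integer edge lengths. Its *points* are the vertices and the interior points of edges, and $d$ denotes shortest-path distance. Let $S\subseteq V$ be a set of $n\ge2$ *clients*. The model of [13] has $S=V$.

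An instance consists of $p$ *objects* and nonnegative rational weights $\alpha(v,j)$ $(v\in S,\ 1\le j\le p)$ and $\beta(i,j)$ $(1\le i<j\le p)$. A *placement* $X=(x_1,\dots,x_p)$ is a sequence of points of $G$, not necessarily distinct. Its cost is

$$K(X)=\max\Big\{\max_{v,j}\alpha(v,j)\,d(v,x_j),\ \max_{i<j}\beta(i,j)\,d(x_i,x_j)\Big\}.$$

The problem is to minimize $K(X)$. We denote the minimum by $z^*$, and we put $x_v=v$ for $v\in S$.

The *link graph* has the clients and objects as its nodes. Each pair with a positive weight $w$ is joined by a *link* of length $1/w$. Let $D$ be the distance in this graph. The *separation bound* is

$$z_0=\max_{u,v\in S,\ u\ne v}\frac{d(u,v)}{D(u,v)},$$

where a quotient with infinite denominator is zero. It is computable in polynomial time. Summing along a path of links gives $d(u,v)\le K(X)D(u,v)$ for every placement, so $z_0\le z^*$.

A *relay tree* is a finite tree $T$ whose node set contains $S$, together with a map φ from its nodes to $V$ that fixes every client. Several nodes may have the same image. An edge $yy'$ of $T$ has length $d(\varphi(y),\varphi(y'))$. The *stretch* of $T$ is the maximum of $d_T(u,v)/d(u,v)$ over distinct clients $u,v$, and is at least 1. The *tree stretch* of $(G,S)$ is

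$$\tau=\tau(G,S)=\min_T\ \max_{u,v\in S,\ u\neq v}\frac{d_T(u,v)}{d(u,v)}.$$

The stretch does not increase if we contract an edge of length zero, delete a leaf outside $S$, or bypass a node of degree two outside $S$. Call $T$ *trimmed* if none of these operations applies. A trimmed tree has at most $n-2$ nodes outside $S$. Hence the minimum exists, and an optimal tree can be found among $n^{O(n)}|V|^{n-2}$ candidates.

We regard a trimmed tree as a network, and extend φ by mapping each edge isometrically onto a shortest path of $G$. Then

$$d(\varphi(y),\varphi(y'))\le d_T(y,y')\qquad\text{for all points }y,y'\text{ of }T.\tag{1}$$

The bound $z_0$ comes from the separation conditions of FRANCIS, LOWE and RATLIFF [8], who showed that it is exact on tree networks; see also ERKUT, FRANCIS and TAMIR [6]. Our Theorem 1 applies their method to a relay tree. CHHAJED and LOWE [5] solve the problem on general networks when the interaction between objects has a special structure. For the min-sum problem with mutual communication, the tractable unit-length networks were determined by KARZANOV [12] and HIRAI [11]. We do not treat that problem here.

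With unit lengths, weights 0 and 1, and objects confined to vertices, one obtains essentially the minimum-stretch retraction problem. By a result of FEDER and HELL [7], a ratio below 2 is NP-hard for that problem even on a 4-cycle. HANEY et al. [9] obtain the ratio $\min\{n/2,\,O(\sqrt{n+p})\}$ for it when $G$ is an $n$-cycle. For arbitrary networks and weights, the constructive Lipschitz extension theorem of BASSO [4] yields the ratio $p+1$. Theorem 4 lowers this to $O(\sqrt p)$ and extends the square-root bound of [9] from cycles to all networks. Our threshold theorem makes no assertion about the vertex-restricted problem.

The proof of Theorem 2 borrows an idea of KROKHIN, OPRŠAL, WROCHNA and ŽIVNÝ [14], developed for graph colouring within the framework of BARTO et al. [3]. The idea is that a discrete map from a torus can wind in only a bounded number of coordinate directions, and that these directions can be decoded as labels. What we add is that any placement beating the ratio τ forces such winding, on any network. This makes the lower bound meet the upper bound exactly.

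For fixed $(G,S)$ with $\tau>1$, the recognition problem is the following.

MIN-MAX MULTICENTER GAP ON $(G,S)$

INSTANCE: A number $p$ and weights $\alpha(v,j),\beta(i,j)\in\{0,1\}$, with the promise that $z_0>0$ and $z^*\in\{z_0,\tau z_0\}$.

QUESTION: Is $z^*=z_0$?

Since the network is fixed, we drop the requirement $p\le|V|$ of [13]. It can be restored by attaching a long pendant path whose new vertices have weight zero. This leaves $z^*$ unchanged, because collapsing the path increases no distance.

## 4. APPROXIMABILITY OF THE LOCATION PROBLEM

Our reduction starts from the following problem.

LABEL COVER WITH LABEL SET $L$

INSTANCE: A bipartite graph with vertex classes $A,B$ and nonempty edge set $F$, and a map $\pi_e:L\to L$ for each $e\in F$.

QUESTION: Is there a labeling $\sigma:A\cup B\to L$ that satisfies every edge? Here $e=(a,b)\in A\times B$ is *satisfied* if $\pi_e(\sigma(a))=\sigma(b)$.

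The PCP theorem [1, 2] and the parallel repetition theorem of RAZ [17] give the following result.

- **(LC)** For every $\eta>0$ there is a finite set $L$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction η of the edges.

Both of our algorithms begin with the same preprocessing. The objects in a component of the link graph without clients are put at a common point and removed. If $z_0=0$, each remaining component contains exactly one client, and putting its objects at that client gives cost zero. In the algorithms we therefore assume that $z_0>0$ and that every component contains a client.

**LEMMA 1.** *Under these assumptions one can compute in polynomial time a metric ρ on the clients and objects, equal to $d$ on $S$, with the following property. If $d(x_a,x_b)\le\lambda\rho(a,b)$ for all nodes $a,b$, then $K(X)\le\lambda z_0$.*

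PROOF. Multiply all link lengths by $z_0$, and add an edge of length $d(u,v)$ between every two clients $u,v$. Let ρ be the resulting shortest-path distance. Since $z_0D(u,v)\ge d(u,v)$ for all clients, the triangle inequality shows that $\rho=d$ on $S$. A link $ab$ of weight $w$ has $\rho(a,b)\le z_0/w$, which gives the last assertion. □

**THEOREM 1.** *Given a network, an instance and a relay tree of stretch λ, a placement of cost at most $\lambda z_0$ can be found in polynomial time. Hence*

$$z_0\le z^*\le\tau z_0,$$

*and the ratio τ is attainable in polynomial time whenever the number of clients is fixed.*

PROOF. We may assume that the tree $T$ is trimmed. We choose points $y_a$ of $T$ such that

$$d_T(y_a,y_b)\le\lambda\rho(a,b)\quad\text{for all nodes }a,b.\tag{2}$$

For the clients take $y_v=v$. Then (2) holds on $S$.

Add the objects one at a time. To add $j$, consider for each node $a$ already treated the closed ball of radius $\lambda\rho(a,j)$ about $y_a$. Any two of these balls meet, because

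$$d_T(y_a,y_b)\le\lambda\rho(a,b)\le\lambda\rho(a,j)+\lambda\rho(j,b).$$

Balls in $T$ are subtrees, and finitely many pairwise intersecting subtrees have a common point. Take such a point as $y_j$.

The intersection can be computed edge by edge. If $Q$ is a common denominator of the numbers $\lambda\rho(a,b)$, then every $y_j$ can be chosen so that its distances to the nodes of $T$ are multiples of $1/Q$. Thus all numbers have polynomial size.

Put $x_j=\varphi(y_j)$. By (1), (2) and Lemma 1, $K(X)\le\lambda z_0$. For fixed $n$, the enumeration in Section 3 supplies a tree of stretch τ in polynomial time. □

**THEOREM 2.** *For every fixed $(G,S)$ with $\tau>1$, MIN-MAX MULTICENTER GAP ON $(G,S)$ is NP-hard.*

PROOF. Since $\tau>1$, the network contains a cycle and $n\ge3$. Choose an integer $M\ge2$ such that $\delta=1/M$ satisfies

$$4\tau\delta\le g.\tag{3}$$

Put $R=3M\max_{u,v\in S}d(u,v)$ and $\eta=1/R$, and take $L$ from (LC). All these depend only on $(G,S)$.

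Given an instance $(A,B,F,\pi)$ of LABEL COVER, we construct a link graph. All links have weight 1, and all other weights are zero.

For each unordered pair of clients $u,v$, introduce a path $Q_{uv}$ of $Md(u,v)$ links from $u$ to $v$ whose inner nodes are new objects. Write $Q_{vu}$ for its reverse. These paths form the *frame*. Fix a client $v_0$. Each unordered pair $u,v$ of other clients determines a cycle $Q_{v_0u}Q_{uv}Q_{vv_0}$ of the frame, which we call a *ring*.

The following construction is carried out separately for each ring, with new objects each time. Let the nodes of the ring, in cyclic order, be $q_t$ $(t\in\mathbb Z_N)$. Note that $6\le N\le R$. For $I\subseteq L$, let $\mathbf 1_I\in\mathbb Z_N^L$ be the characteristic vector of $I$.

1. *The tube.* Put $q_{0,t}=q_t$. For $1\le s\le R$ and $t\in\mathbb Z_N$, introduce an object $q_{s,t}$ and link it to $q_{s,t+1}$ and $q_{s-1,t}$.
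2. *The tori.* For each $a\in A\cup B$, introduce objects $[a,y]$ $(y\in\mathbb Z_N^L)$. Link $[a,y]$ to $[a,y+\mathbf 1_I]$ for every nonempty $I\subseteq L$.
3. *Attaching links.* Link $[a,t\mathbf 1_L]$ to $q_{R,t}$ for all $a\in A\cup B$ and $t\in\mathbb Z_N$.
4. *Constraint links.* For each $e=(a,b)\in F$ and $y\in\mathbb Z_N^L$, link $[b,y]$ to $[a,y\circ\pi_e]$.

No link joins two clients. Since $R$, $|L|$ and the number of rings are constants, the construction takes polynomial time.

*Claim 1. We have $z_0=\delta$.*

Place the nodes of each $Q_{uv}$ at intervals δ along a shortest path from $u$ to $v$. Place each $q_{s,t}$ at the position of $q_t$. Every link of the frame or of a tube now spans a distance at most δ. Hence a path from $u$ to $v$ that uses only such links has at least $Md(u,v)$ links.

A path from a client to a torus passes through all levels of a tube, so it has more than $R$ links. Thus $D(u,v)=Md(u,v)$ for all clients $u,v$, and the claim follows.

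*Claim 2. If a labeling σ satisfies every edge, then $z^*=\delta$.*

Extend the preceding placement by putting $[a,y]$ at the position of $q_{y(\sigma(a))}$. Along a torus link this index changes by 0 or 1, so the link spans a distance at most δ. The two ends of an attaching link receive the same position. So do the two ends of a constraint link, since

$$(y\circ\pi_e)(\sigma(a))=y(\sigma(b)).$$

Therefore $z^*\le\delta=z_0$.

*Claim 3. If $z^*<\tau\delta$, then some labeling satisfies more than a fraction η of the edges.*

Fix a placement of cost less than $\tau\delta$. For each link choose a shortest route in $G$ between the positions of its ends, and use its reverse for the opposite direction. Every walk in the link graph then has an *image*, which is a route in $G$. We allow a walk to pause at a node. Call a closed walk *trivial* if its image is contractible. By (3) and (H3):

- (i) Every closed walk of at most four links is trivial.

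Suppose that $(f_t)$ and $(f'_t)$, $t\in\mathbb Z_N$, are closed walks and that $f_t$ is linked to $f'_t$ for every $t$. We call such walks *parallel*. By (i), replacing each step $f_tf_{t+1}$ by $f_tf'_tf'_{t+1}f_{t+1}$ preserves the homotopy class of the image. After cancellation, what remains is the link $f_0f'_0$, the walk $(f'_t)$, and the link $f'_0f_0$. Hence:

- (ii) Of two parallel closed walks, both or neither are trivial.

We first show that some ring is nontrivial. For $v\in S\setminus\{v_0\}$, let $W_v$ be the reduced walk homotopic to the image of $Q_{v_0v}$. Let $W_{v_0}$ be constant. Suppose that every ring is trivial. Then $W_u^{-1}W_v$ is homotopic to the image of $Q_{uv}$ for all distinct clients $u,v$. By (H1),

$$\|W_u^{-1}W_v\|<Md(u,v)\cdot\tau\delta=\tau\,d(u,v).\tag{4}$$

Form a tree $T$ whose nodes are the distinct initial segments of the walks $W_v$. Two nodes are adjacent if one extends the other by one edge. Let φ assign to each node its last vertex, and identify the client $v$ with the node $W_v$. This is a relay tree.

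The path in $T$ from $u$ to $v$ goes back along $W_u$ to the longest common initial segment of $W_u$ and $W_v$, and then forward along $W_v$. It therefore traces the reduced form of $W_u^{-1}W_v$, and so $d_T(u,v)\le\|W_u^{-1}W_v\|$. By (4), $T$ has stretch less than τ, a contradiction.

Fix a nontrivial ring, with its tube and tori. For $a\in A\cup B$ and $I\subseteq L$, let $\gamma(a,I)$ be the closed walk

$$[a,0],\ [a,\mathbf 1_I],\ [a,2\cdot\mathbf 1_I],\ \dots,\ [a,N\cdot\mathbf 1_I]=[a,0].$$

Let $h_a(I)$ be the homotopy class of its image, based at the position of $[a,0]$. In particular, $h_a(\emptyset)=1$. Consecutive levels of the tube are parallel, and the last level is parallel to $\gamma(a,L)$. By (ii),

$$h_a(L)\ne1.\tag{5}$$

For $e=(a,b)\in F$ and $j\in L$ we have $\mathbf 1_{\{j\}}\circ\pi_e=\mathbf 1_{\pi_e^{-1}(j)}$. The constraint links therefore make $\gamma(b,\{j\})$ parallel to $\gamma(a,\pi_e^{-1}(j))$. Thus

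$$h_b(\{j\})\ne1\iff h_a(\pi_e^{-1}(j))\ne1.\tag{6}$$

A sequence $I_1,I_2,\dots$ of nonempty subsets of $L$ describes a walk from $[a,0]$ with steps $\mathbf 1_{I_1},\mathbf 1_{I_2},\dots$. Splitting a term into two disjoint nonempty parts changes the walk by a closed walk of three links. Interchanging two consecutive terms changes it by a closed walk of four links. By (i), neither operation changes the homotopy class of the image. It follows that the classes $h_a(\{i\})$, $i\in L$, commute, and that

$$h_a(I)=\prod_{i\in I}h_a(\{i\}).\tag{7}$$

Define $L(a)=\{i\in L: h_a(\{i\})\neq1\}$. By (5) and (7), this list is nonempty.

We next bound its size. By (H2), there are a class $c\ne1$ and integers $m_i$ with $h_a(\{i\})=c^{m_i}$ for all $i\in L$. Let $I^+=\{i:m_i>0\}$. The image of $\gamma(a,I^+)$ has length less than $N\tau\delta$. So (7), (H3) and (3) give

$$|I^+|\,g\ \le\ g\sum_{i\in I^+}m_i\ <\ N\tau\delta\ \le\ Ng/4 .$$

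The same bound holds for $\{i:m_i<0\}$. Hence $|L(a)|<N/2\le R/2$, whatever the size of $L$.

Choose $\sigma(a)$ uniformly from $L(a)$, independently for all $a\in A\cup B$. Let $e=(a,b)\in F$. By (6) and (7), every $j\in L(b)$ equals $\pi_e(i)$ for some $i\in L(a)$. Thus $e$ is satisfied with probability at least $1/|L(a)|>\eta$. Some labeling therefore satisfies more than a fraction η of the edges. This proves Claim 3.

By Claims 1 and 2, instances of the first kind in (LC) give $z^*=z_0$. By Claims 1 and 3, instances of the second kind give $z^*\ge\tau z_0$, and Theorem 1 turns this into an equality. □

**COROLLARY 1.** *Assume P ≠ NP. On every fixed $(G,S)$, the least ratio attainable in polynomial time is $\tau(G,S)$. This remains true if all weights are 0 or 1. Moreover, for $1\le\lambda<\tau$, no polynomial-time algorithm always computes a number $z$ with $z\le z^*\le\lambda z$.*

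PROOF. Theorem 1 attains the ratio τ. A number $z$ as described satisfies $z\le z_0$ if $z^*=z_0$, and $z>z_0$ if $z^*=\tau z_0>0$. Computing it would solve the problem of Theorem 2. An algorithm with ratio λ would provide such a number, namely $K(X)/\lambda$. □

Thus, unless P = NP, the separation bound has the best worst-case ratio among all polynomial-time lower bounds, on each network separately. We now examine the values of τ.

**THEOREM 3.**

- *(a) Always $\tau\le n-1$, and a relay tree of stretch at most $n-1$ can be found in polynomial time.*
- *(b) We have $\tau=1$ if and only if $G$ has a subtree that contains $S$ and preserves all distances between clients.*
- *(c) Let $G$ be a cycle of length Λ, and let μ be the length of a longest arc between consecutive clients. Then $\tau=\max\{1,(\Lambda-\mu)/\mu\}$.*
- *(d) If all edges have length 1, $S=V$, and $G$ contains a cycle, then $g-1\le\tau\le2\min_{v\in V}\max_{u\in V}d(u,v)$.*

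PROOF. (a) We use the familiar minimum spanning tree argument. Take a minimum spanning tree of the complete graph on $S$ with lengths $d$. Its path from $u$ to $v$ has at most $n-1$ edges, and by minimality none is longer than $d(u,v)$.

(b) Such a subtree is a relay tree of stretch 1. Conversely, let $T$ be a trimmed relay tree of stretch 1. Its leaves are clients, so any two points of $T$ lie on a path between two clients $u,v$. This path has length $d(u,v)$, so by (1) and the triangle inequality φ preserves distances along it. Hence φ embeds $T$ isometrically, and its image is the required subtree.

(c) Delete the interior of a longest arc and use the remaining path as a relay tree. A shortest path between two clients either avoids the deleted arc or contains all of it. In the second case $d\ge\mu$ and $d_T\le\Lambda-\mu$. This proves the upper bound.

For the lower bound, let $u_1,\dots,u_n$ be the clients in clockwise order, with indices taken modulo $n$. Let $\mu_i$ be the length of the clockwise arc from $u_i$ to $u_{i+1}$. In a trimmed relay tree, the path from $u_i$ to $u_{i+1}$ is mapped to a route whose signed clockwise length is $\mu_i+k_i\Lambda$ for some integer $k_i$.

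Together these paths traverse each tree edge equally often in both directions, so the signed lengths sum to zero. As $\sum_i\mu_i=\Lambda$, some $k_i$ is negative. For this $i$,

$$\frac{d_T(u_i,u_{i+1})}{d(u_i,u_{i+1})}\ge\frac{\Lambda-\mu_i}{\mu_i}\ge\frac{\Lambda-\mu}{\mu}.$$

(d) For the upper bound, use a star centered at a minimizing vertex $v$. For the lower bound, take a cycle $u_1,\dots,u_g$ of $G$ and a trimmed relay tree. Let $W_i$ be the image of the tree path from $u_i$ to $u_{i+1}$, with indices taken modulo $g$. The route $W_1\cdots W_g$ is contractible, being the image of a closed walk in a tree, whereas the cycle is not. So some $W_i$ is not homotopic to the edge $u_iu_{i+1}$. By (H3), this $W_i$ has length at least $g-1$. □

Assume P ≠ NP. By (b), the problem on a fixed network is solvable in polynomial time precisely when one subtree realizes all distances between clients. With unit lengths and $S=V$, the threshold is 2 on every complete graph with at least three vertices, 4 on the Petersen graph, and $n-1$ on the $n$-cycle. Together with (a), the last value shows that for each $n\ge3$ the best ratio over all networks with $n$ clients is exactly $n-1$.

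We turn to a ratio that depends only on $p$. The next lemma is a discrete version of the minimal separating set argument of PAPASOGLU [16]. Passing from such a decomposition to a Lipschitz extension follows the approach of LANG and SCHLICHENMAIER [15].

**LEMMA 2.** *Let $k$ be a positive integer and $H$ a graph with at most $k^2$ vertices. In polynomial time one can colour its vertices red and blue, and assign to each monochromatic component a center in $H$, so that every vertex of the component is at $H$-distance at most $2k$ from the center.*

PROOF. Begin with all vertices red. We maintain the required property for the blue components.

Suppose that the component of a red vertex $x$ contains a vertex at $H$-distance at least $k$ from $x$. Then there are red vertices at each of the distances $0,1,\dots,k$ from $x$. For some $q\in\{k+1,\dots,2k\}$, at most $k$ vertices of $H$ are at distance exactly $q$ from $x$. Colour these red, and colour blue all vertices at distance less than $q$ from $x$.

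The number of red vertices decreases. Each blue component now either lies at distance less than $q$ from $x$, and takes $x$ as its center, or is contained in a former blue component, whose center it keeps.

The process stops after at most $|V(H)|$ steps. Then any vertex of a red component can serve as its center. □

**THEOREM 4.** *Given an arbitrary network, clients and weights, a placement of cost at most $200\lceil\sqrt p\,\rceil\,z_0$ can be found in polynomial time.*

PROOF. Put $k=\lceil\sqrt p\,\rceil$ and $\lambda=200k$, and take ρ from Lemma 1. For each node $a$ let $r(a)=\min_{v\in S}\rho(a,v)$. Then $|r(a)-r(b)|\le\rho(a,b)$. Let $H$ be the graph on the objects in which distinct $i,j$ are adjacent if

$$\rho(i,j)\le\frac{\min\{r(i),r(j)\}}{5k}.$$

Apply Lemma 2 to $H$. Interchanging the colours if necessary, we may assume that some object is red.

For each monochromatic component choose a client ρ-nearest to its center, and denote this client by $s(j)$ for every object $j$ of the component. For a client $v$ put $s(v)=v$.

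Let $o$ be the center of the component of $j$. Along an edge of $H$, the function $r$ grows by a factor of at most $1+1/(5k)$. Summing along a path of at most $2k$ edges gives

$$\rho(j,o)\le\Big(\big(1+\tfrac1{5k}\big)^{2k}-1\Big)r(j)\le(e^{2/5}-1)\,r(j)\le \tfrac12 r(j).$$

Also $\rho(j,s(j))\le\rho(j,o)+r(o)\le2\rho(j,o)+r(j)$. Hence, for every node $a$,

$$\rho(a,s(a))\le2r(a).\tag{8}$$

Fix a shortest path in $G$ for each ordered pair of clients. For an object $j$, let $j'$ be a ρ-nearest red object and put $t(j)=\rho(j,j')$. Thus $j'=j$ if $j$ is red. Let $x_j$ be the point of the fixed path from $s(j')$ to $s(j)$ whose distance from $s(j')$ is

$$\min\{\lambda t(j),\ d(s(j'),s(j))\}.$$

By (8),

$$d(s(j'),s(j))\le2r(j')+t(j)+2r(j)\le4r(j)+3t(j).$$

Consequently

$$d(x_j,s(j))\le\max\{0,\ 4r(j)-(\lambda-3)t(j)\}\le4r(j).\tag{9}$$

Call $j$ *exposed* if $t(j)\le r(j)/(48k)$. An object that is not exposed is blue. Since $\lambda-3\ge192k$, such an object has $x_j=s(j)$ by (9).

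By Lemma 1 it suffices to show that $d(x_a,x_b)\le\lambda\rho(a,b)$ for all distinct nodes $a,b$.

*Case 1: $\rho(a,b)\ge\min\{r(a),r(b)\}/(16k)$.* Then $r(a)+r(b)\le(32k+1)\rho(a,b)$. By (8) and (9),

$$d(x_a,x_b)\le\rho(a,b)+6\big(r(a)+r(b)\big)\le(192k+7)\rho(a,b)\le\lambda\rho(a,b).$$

*Case 2: $\rho(a,b)<\min\{r(a),r(b)\}/(16k)$.* Now $a$ and $b$ are objects, and they are adjacent in $H$. If neither is exposed, they lie in the same blue component and $x_a=x_b$.

Suppose then, by symmetry, that $a$ is exposed. Since $t(b)\le t(a)+\rho(a,b)$, we have

$$\rho(a,b')\le t(a)+2\rho(a,b)\le\frac{7r(a)}{48k},\qquad\rho(a',b')\le t(a)+\rho(a,b')\le\frac{r(a)}{6k}.$$

Both $r(a')$ and $r(b')$ are at least $\frac{41}{48}r(a)>\frac56r(a)$. Hence $a'$ and $b'$ are equal or adjacent in $H$, and so $s(a')=s(b')$.

If $a$ and $b$ are both blue, then also $s(a)=s(b)$. The points $x_a,x_b$ lie on the same fixed path, and

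$$d(x_a,x_b)\le\lambda|t(a)-t(b)|\le\lambda\rho(a,b).$$

If one of them is red, it is placed at $s(a')=s(b')$. The other has $t\le\rho(a,b)$, and is therefore placed within distance $\lambda\rho(a,b)$ of that client. □

As a bound in terms of $z_0$, Theorem 4 is sharp up to the constant. This is shown by the grid example of [9]. Let $G$ be the boundary of a grid of $m\times m$ unit squares, $m\ge2$, with $S=V$. Take the $p=(m-1)^2$ inner grid points as objects, and give weight 1 to each grid edge with an inner end. Then $0<z_0\le2$. A placement of cost less than $m$ would give every unit square a contractible image, by (H3), and the boundary itself would then be contractible. Hence $z^*/z_0\ge m/2>\sqrt p/2$.

Theorem 4 also gives the ratio $200\lceil\sqrt p\,\rceil+1$ for minimum-stretch retraction onto any connected unit-length host graph with at least two vertices, where $p$ is the number of vertices outside the host. Indeed, moving each object to a nearest vertex adds at most 1 to any distance, and every retraction has stretch at least $\max\{1,z_0\}$.

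We leave open whether a placement with ratio τ can be found in polynomial time when the network is part of the input and the number of clients is unbounded. The estimate $z_0\le z^*\le\tau z_0$ of the optimal value holds in that case as well.
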